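# A Short Proof of the Convergence of Sparse Variational Inference in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse variational inference lowers the cost of Gaussian process regression on $N$ observations to $\mathcal O(NM^2)$, where $M$ is the number of inducing points. Burt, Rasmussen and van der Wilk (2020) bounded the KL-divergence from this approximation to the exact posterior by the tail of the spectrum of the kernel operator. They deduced that $M=\mathcal O((\log N)^D)$ is enough for the squared exponential kernel with Gaussian covariates in $\mathbb R^D$. We give a short, self-contained proof of both results. It rests on one counting inequality for Gram determinants, valid for any feature expansion of the kernel, which removes the eigenvalues of the kernel matrix from the argument. The same inequality shows that deterministic greedy selection attains the rate at a total cost of $\mathcal O(N(\log N)^{2D})$, so neither Markov chain mixing nor matrix concentration is needed.

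## 1. Introduction

The posterior in Gaussian process (GP) regression has a closed form, but evaluating it takes time cubic in the number of observations $N$. The variational method of Titsias (2009) summarizes the data through $M$ inducing points and takes time $\mathcal O(NM^2)$. Whether this is a real saving depends on how large $M$ must be for the result to stay close to the exact posterior.

Burt et al. (2020), extending Burt et al. (2019), answered this question. Their main theorems bound the expected KL-divergence when the inducing points come from a determinantal point process (DPP). Their proof passes from the KL-divergence to a residual trace, then to the eigenvalues of the kernel matrix, and then to those of the kernel operator. To obtain a nearly linear running time they invoke either a mixing theorem for a Markov chain or the analysis of recursive ridge leverage score sampling.

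We work with a factorization $K=\Psi\Psi^\top$ of the kernel matrix, with one row per data point and one column per feature. The formula "volume equals base times height", applied to the rows, expresses the residual trace through determinants. Applied to the columns, it bounds those determinants by a sum of squared features, whose expectation is immediate.

### 1.1 Our Contributions

- We prove Theorems 13 and 14 of Burt et al. (2020) under the same hypotheses and with constants that are no larger (Theorem 3).
- We prove their rate $M=\mathcal O((\log N)^D)$ for the squared exponential (SE) kernel, and remove the factor $(\log\log N)^2$ from their overall cost (Corollary 7). The algorithm is greedy variance selection, which they recommend on empirical grounds but do not analyze.
- As a supplement, we show that the guarantees of their Theorems 17 and 18 hold at the same cost when ridge leverage score sampling is replaced by a simpler rule (Theorem 5). We do not reanalyze the ridge leverage sampler itself. The first two items do not depend on this one.

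The table compares the ingredients of the two proofs.

| Step | Burt et al. (2020) | This paper |
|---|---|---|
| KL-divergence to trace | An upper bound on the marginal likelihood and two further lemmas | One matrix identity (Lemma 1) |
| Trace to operator spectrum | The volume sampling theorem, optimality of truncated eigendecompositions, and a comparison of matrix and operator eigenvalues | One count (Lemma 2) |
| Fast selection | A mixing theorem, or recursive ridge leverage scores | Lemma 2 again |
| SE kernel | The exact spectrum, a reduction to the isotropic case, multiplicities, and incomplete gamma functions | The exponential series |

### 1.2 Overview of this Paper

Section 2 fixes notation and discusses earlier work. Section 3 proves the general bounds, and Section 4 applies them to particular kernels. Appendix A recalls the form of Mercer's theorem that we use, and Appendix B proves the supplementary Theorem 5. Lower bounds on $M$ are outside our scope.

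## 2. Background and Notation

### 2.1 Gaussian Process Regression and the Variational Formulation

The prior is a centered GP on $\mathbb R^D$ with a continuous kernel $k$ satisfying $k(x,x)\le v$. The likelihood is Gaussian with variance $\sigma^2>0$. The covariates $X=(x_1,\dots,x_N)$ are random and need not be independent. The observations are $y\in\mathbb R^N$, and $K=[k(x_i,x_j)]_{i,j}$.

We identify the inducing points with a set $Z\subseteq\{1,\dots,N\}$, and write $K_Z$ for the corresponding principal submatrix. With $+$ denoting the pseudoinverse, put

$$\Delta=K-K_{\cdot Z}K_Z^{+}K_{Z\cdot},\qquad t=\operatorname{tr}\Delta,\qquad \zeta=\|\Delta\|_{\rm op}.$$

The residual $\Delta$ is the prior covariance at the covariates given the inducing variables. Hence $0\preceq\Delta\preceq K$ and $\zeta\le t\le Nv$.

Let $\mathrm{KL}=\mathrm{KL}[Q\|P]$, where $Q$ is the optimal variational posterior for $Z$ and $P$ is the exact posterior. This divergence is the gap between the log marginal likelihood and the evidence lower bound (Titsias, 2009; Matthews et al., 2016). With $B=K+\sigma^2I$ and $A=B-\Delta$, it is given by

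$$2\,\mathrm{KL}=\frac{t}{\sigma^2}+\log\frac{\det A}{\det B}+y^\top(A^{-1}-B^{-1})y. \tag{1}$$

As in Burt et al. (2020), $Z$ and $y$ are conditionally independent given $X$, and one of the following two assumptions holds. Each comes with a constant $\kappa$.

- **(a)** $\mathbb E[\|y\|^2\mid X]\le RN$ almost surely. In this case $\kappa=\frac1{2\sigma^2}\big(1+\frac{RN}{\sigma^2}\big)$.
- **(b)** $y\mid X\sim\mathcal N(0,B)$. In this case $\kappa=1/\sigma^2$.

### 2.2 Feature Expansions and Mercer's Theorem

A *feature expansion* is a sequence of measurable functions $\psi_1,\psi_2,\dots$ such that $K=\Psi\Psi^\top$ almost surely, where $\Psi_{im}=\psi_m(x_i)$. No orthogonality is required. Its tails are

$$T_S=\sum_{m>S}\sum_{i=1}^N\Psi_{im}^2,\qquad \tau_S=\frac1N\,\mathbb E\,T_S .$$

In particular $T_0=\operatorname{tr}K\le Nv$.

Suppose that every $x_i$ has the same law $\mu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $g\mapsto\int k(\cdot,x)g(x)\,d\mu(x)$ on $L^2(\mu)$, with orthonormal eigenfunctions $\phi_m$. Mercer's theorem (see Appendix A) gives the expansion $\psi_m=\sqrt{\lambda_m}\,\phi_m$, for which

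$$\tau_S=\sum_{m>S}\lambda_m. \tag{2}$$

### 2.3 Inducing Variable Selection and Related Bounds

Put $e_M=\sum_{|Z|=M}\det K_Z$, with $e_0=1$. The *$M$-DPP* gives each set $Z$ of size $M$ probability $\det K_Z/e_M$. If $e_M=0$, then $K$ has rank less than $M$, and by convention the $M$-DPP returns a set with $\Delta=0$. An *$\epsilon$-approximate $M$-DPP* is a law that, given $X$, is within total variation distance $\epsilon$ of the $M$-DPP.

Two other rules add points one at a time, starting from $Z=\emptyset$ and stopping early if $\Delta=0$. *Greedy variance selection* adds an index $i$ that maximizes $\Delta_{ii}$. *Randomly pivoted Cholesky* (Deshpande and Vempala, 2006; Chen et al., 2025) adds $i$ with probability $\Delta_{ii}/t$. In both cases the residual changes by

$$\Delta\leftarrow\Delta-gg^\top,\qquad g=\Delta_{\cdot i}/\sqrt{\Delta_{ii}}. \tag{3}$$

It suffices to store the vectors $g$ and the diagonal of $\Delta$. A step then needs one column of $K$ and $\mathcal O(NM)$ operations, so selection costs $\mathcal O(NM^2)$, the same as inference.

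Several ingredients of our proof come from earlier work. The formula for the expected trace under an $M$-DPP is due to Deshpande et al. (2006) and Belabbas and Wolfe (2009). They bound it by an inequality for elementary symmetric polynomials in the eigenvalues of $K$, which Guruswami and Sinop (2012) extended to allow oversampling. That inequality is the case of Lemma 2 in which $\Psi$ has orthogonal columns, and together with the Eckart–Young theorem it implies the general case. Our observation is that its counting proof never needs orthogonality. It can be run directly on the features, which makes a separate eigenvalue comparison (Shawe-Taylor et al., 2005) unnecessary. The matrix identity in Lemma 1 is used in a similar way by Nieman et al. (2022).

Bounding greedy errors through a determinant is an idea from the reduced basis literature (DeVore et al., 2013). It was applied to kernel interpolation by Santin and Haasdonk (2017), and Gilles (2026) gives a short treatment for matrices. Epperly (2026) and Divan and Gilles (2026) analyze random pivoting through determinants. These matrix results could replace ridge leverage scores in the original proof, but they are phrased through the spectrum of the matrix, which would still have to be bounded for random covariates. The Taylor features of Section 4 are those of Cotter et al. (2011); Schröder and Mackey (2026) combine them with random pivoting.

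## 3. Convergence of Sparse Variational Inference

The proof has two parts:

1. Bound the KL-divergence by the trace $t$.
2. Bound $t$ by a tail $T_S$, using the sums of determinants $e_M$.

### 3.1 A-Posteriori Bounds on the KL-divergence

**Lemma 1.** *Under (a) or (b), $\mathbb E[\mathrm{KL}\mid X,Z]\le\kappa t$. Under (a), more precisely, $\mathbb E[\mathrm{KL}\mid X,Z]\le \frac{t}{2\sigma^2}+\frac{RN\zeta}{2\sigma^4}$.*

**Proof.** Since $\sigma^2I\preceq A\preceq B$, the logarithm in (1) is at most zero. The matrix $A^{-1}-B^{-1}=A^{-1}\Delta B^{-1}$ has norm at most $\zeta/\sigma^4\le t/\sigma^4$, which settles (a). Under (b), the quadratic form in (1) has conditional mean $\operatorname{tr}(A^{-1}\Delta)\le t/\sigma^2$. ∎

### 3.2 An Inequality for Determinants

If $G$ is the Gram matrix of vectors $u_1,u_2,\dots$, then for a finite set $J$ and $m\notin J$, the base-times-height formula reads

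$$\det G_{J\cup\{m\}}=\det G_J\cdot\operatorname{dist}\big(u_m,\operatorname{span}\{u_j:j\in J\}\big)^2\le\det G_J\cdot G_{mm}. \tag{4}$$

The rows of $\Psi$ have Gram matrix $K$, and the squared distance from row $i$ to the span of the rows in $Z$ is $\Delta_{ii}$. Thus $\Delta_{ii}=0$ for $i\in Z$, and

$$\det K_{Z\cup\{i\}}=\det K_Z\cdot\Delta_{ii}\qquad\text{for } i\notin Z. \tag{5}$$

We now apply (4) to the columns.

**Lemma 2.** *For any factorization $K=\Psi\Psi^\top$ and any integers $0\le S\le M$,*

$$(M+1-S)\,e_{M+1}\le T_S\,e_M .$$

**Proof.** Truncating $\Psi$ and passing to the limit, we may assume it has finitely many columns. Let $G=\Psi^\top\Psi$. The Cauchy–Binet formula gives

$$e_j=\sum_{|Z|=|J|=j}(\det\Psi_{ZJ})^2=\sum_{|J|=j}\det G_J .$$

Any set of $M+1$ column indices has at least $M+1-S$ elements larger than $S$. Therefore, by (4),

$$(M+1-S)\,e_{M+1}\le\sum_{|J|=M}\ \sum_{m>S,\ m\notin J}\det G_{J\cup\{m\}}\le\sum_{|J|=M}\det G_J\sum_{m>S}G_{mm}=e_M\,T_S. \qquad ∎$$

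### 3.3 A-Priori Bounds on the KL-divergence

Throughout this section, (a) or (b) holds and $\tau_S$ refers to any feature expansion.

#### 3.3.1 Bounds for *M*-DPP Sampling

**Theorem 3.** *If $Z$ is drawn from an $\epsilon$-approximate $M$-DPP, then for every $0\le S\le M$,*

$$\mathbb E\,\mathrm{KL}\le\kappa\Big(\frac{M+1}{M+1-S}\,N\tau_S+Nv\epsilon\Big).$$

*In particular, if the covariates have identical marginal distributions,*

$$\mathbb E\,\mathrm{KL}\le\kappa\Big((M+1)N\sum_{m>M}\lambda_m+Nv\epsilon\Big). \tag{6}$$

**Proof.** Consider first the exact $M$-DPP. If $e_M=0$ then $t=0$. Otherwise (5) and Lemma 2 give

$$\mathbb E[t\mid X]=\frac1{e_M}\sum_{|Z|=M}\sum_{i\notin Z}\det K_{Z\cup\{i\}}=\frac{(M+1)\,e_{M+1}}{e_M}\le\frac{M+1}{M+1-S}\,T_S .$$

As $0\le t\le Nv$, changing the law of $Z$ by $\epsilon$ in total variation adds at most $Nv\epsilon$. Average over $X$ and apply Lemma 1. For (6), take $S=M$ and use (2). ∎

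Inequality (6) is Theorem 13 of Burt et al. (2020) under (a), and their Theorem 14 under (b), with $Nv\epsilon$ in place of $2Nv\epsilon$. By Markov's inequality, $\mathrm{KL}$ is at most $1/\delta$ times this bound with probability at least $1-\delta$. This gives their Corollaries 15 and 16.

#### 3.3.2 Bounds for Greedy Variance Selection

Theorem 3 does not address the cost of drawing $Z$. When the tails decay quickly, no sampling is needed.

**Theorem 4.** *If $Z$ is chosen by $M=2S\ge2$ steps of greedy variance selection, then*

$$\mathbb E\,\mathrm{KL}\le\kappa N^2\sqrt{v\,\tau_S}.$$

**Proof.** If the rule stops early then $t=0$. Otherwise, by (5), $\det K_Z$ is the product of the $2S$ selected diagonal entries. Each is at least $t/N$, because it was the largest on the diagonal when selected and the trace only decreases. Lemma 2 gives $e_{j+1}\le T_0e_j$ for $j<S$ and $e_{j+1}\le T_Se_j$ for $j\ge S$. Hence

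$$(t/N)^{2S}\le\det K_Z\le e_{2S}\le T_0^S\,T_S^S .$$

So $t\le N\sqrt{NvT_S}$ in all cases. Jensen's inequality and Lemma 1 finish the proof. ∎

#### 3.3.3 A Substitute for Ridge Leverage Score Sampling

For slowly decaying tails, the square root in Theorem 4 is wasteful. Random pivoting avoids it.

**Theorem 5.** *Let $S\ge1$, and choose $Z$ by $M=S+4S\lceil\log_2(2S)\rceil$ steps of randomly pivoted Cholesky. Then*

$$\mathbb E\,\mathrm{KL}\le\frac{N\tau_S}{\sigma^2}\Big(1+\frac{2RN}{S\sigma^2}\Big)\ \text{ under (a)},\qquad \mathbb E\,\mathrm{KL}\le\frac{2N\tau_S}{\sigma^2}\ \text{ under (b)}.$$

The proof (Appendix B) again uses Lemma 2.

**Remark.** For $\delta<1/32$, Theorems 17 and 18 of Burt et al. (2020) use fewer than $cS\log(S/\delta)$ points, with $c$ universal. They give $\mathrm{KL}\le\beta/\delta^2$ with probability $1-5\delta$, where $\tau_S$ is as in (2) and

$$\beta=\frac{N^2\tau_S}{2S\sigma^2}\Big(1+\frac R{\sigma^2}\Big)\ \text{ under (a)},\qquad \beta=\frac{N^2\tau_S}{S\sigma^2}\ \text{ under (b)}.$$

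For $S\le N$, the bounds of Theorem 5 are at most $4\beta$. For $S>N$, the rule ends with $\Delta=0$ and $\mathrm{KL}=0$. By Markov's inequality, $\mathrm{KL}\le\beta/\delta^2$ with probability at least $1-4\delta^2$. Also $M<6S\log(S/\delta)$. So the same guarantees hold for this rule, at the same cost $\mathcal O(NM^2)$.

## 4. Bounds for Specific Kernels and Covariate Distributions

### 4.1 Squared Exponential Kernel and Sub-Gaussian Covariates

Consider the SE kernel with a separate lengthscale for each coordinate. After rescaling the coordinates, $k(x,x')=v\exp(-\|x-x'\|^2/2)$. We assume that for some $\theta>0$ and $C\ge1$, independent of $N$,

$$\mathbb E\,e^{\theta\|x_i\|^2}\le C\qquad\text{for all } i. \tag{7}$$

This covers covariates with a common Gaussian marginal of any mean and covariance, and covariates confined to a fixed bounded set. Since Section 3 accepts any feature expansion, we need not find the spectrum.

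**Proposition 6.** *Under (7), the SE kernel has a feature expansion with $\tau_{n^D}\le Cv(1+\theta)^{-n}$ for every integer $n\ge1$.*

**Proof.** Expanding $e^{\langle x,x'\rangle}$ gives $k(x,x')=\sum_{\alpha\in\mathbb N_0^D}\psi_\alpha(x)\psi_\alpha(x')$, where

$$\psi_\alpha(x)=\sqrt{v/\alpha!}\;x^\alpha e^{-\|x\|^2/2}.$$

List these features in order of increasing degree $|\alpha|$. At most $n^D$ of them have degree less than $n$. By the multinomial theorem, the others satisfy

$$\sum_{|\alpha|\ge n}\psi_\alpha(x)^2=v\,e^{-\|x\|^2}\sum_{j\ge n}\frac{\|x\|^{2j}}{j!}\le v\,(1+\theta)^{-n}e^{\theta\|x\|^2},$$

where we multiplied the $j$th term by $(1+\theta)^{j-n}\ge1$. Put $x=x_i$ and use (7). ∎

**Corollary 7.** *Let $k$ be an SE kernel, assume (7) and either (a) or (b), and let $N\ge2$ and $\gamma\in(0,1]$. There is an $M=\mathcal O((\log(N/\gamma))^D)$ such that*

$$\mathbb E\,\mathrm{KL}\le\gamma,$$

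*both for greedy variance selection and for any $\epsilon$-approximate $M$-DPP with $\epsilon\le\gamma/(2\kappa Nv)$. With the greedy rule, selection and inference together cost $\mathcal O(N(\log(N/\gamma))^{2D})$. The implicit constants depend only on $D,v,\sigma^2,R,\theta$ and $C$.*

**Proof.** Let $n$ be the least positive integer with

$$\kappa N^2Cv\,(1+\theta)^{-n/2}\le\gamma/2 .$$

Since $\kappa=\mathcal O(N)$, we have $n=\mathcal O(\log(N/\gamma))$. Put $S=n^D$ and $M=\min(2S,N)$. If $M=N$, then $\Delta=0$ and $\mathrm{KL}=0$. Otherwise insert Proposition 6 into the bounds of Section 3. Theorem 4 gives $\mathbb E\,\mathrm{KL}\le\gamma/2$, and Theorem 3 gives $\mathbb E\,\mathrm{KL}\le2\kappa N\tau_S+\gamma/2\le\gamma$. The cost of the greedy method is $\mathcal O(NM^2)$. ∎

Under (a) with $R>0$, the tolerance $\gamma/(2\kappa Nv)$ is $\Theta(\gamma/N^2)$. Replacing $\gamma$ by $\gamma\delta$ gives $\mathrm{KL}\le\gamma$ with probability at least $1-\delta$, using $\mathcal O((\log\frac{N}{\gamma\delta})^D)$ points. This recovers the rates of Corollaries 19 and 22 of Burt et al. (2020). For fixed $\gamma$ and $\delta$, it improves their overall cost $\mathcal O(N(\log N)^{2D}(\log\log N)^2)$ to $\mathcal O(N(\log N)^{2D})$.

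### 4.2 Matérn Kernels and Compactly Supported Covariates

Here we use the same spectral estimate as Burt et al. (2020). For a Matérn kernel of smoothness $\nu$ and a covariate density that is bounded and compactly supported, $\lambda_m=\mathcal O(m^{-1-2\nu/D})$ (Widom, 1963; Seeger et al., 2008). By (2), $\tau_S=\mathcal O(S^{-2\nu/D})$.

Fix the target accuracy and assume (a). Theorem 3 with $M=2S$ and sufficiently small $\epsilon$ requires $M=\mathcal O(N^{D/\nu})$, compared with their $\mathcal O(N^{2D/(2\nu-D)})$ for the $M$-DPP. Theorem 5 requires $M=\mathcal O(N^{2D/(2\nu+D)}\log N)$, which is their rate for ridge leverage scores.

## 5. Conclusions

The convergence of sparse variational GP regression follows from one matrix identity and the base-times-height formula, applied to the rows and to the columns of a feature matrix. The features can be chosen freely. Mercer features give the general theorem, and Taylor features give the rate for the SE kernel. The argument also shows that, for fixed hyperparameters, the greedy rule used in practice attains that rate in nearly linear time.

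## Appendix A. Mercer's Theorem on $\mathbb R^D$

Since $\mathbb R^D$ is not compact and the covariates may be dependent, we recall the standard justification of (2); see Steinwart and Scovel (2012).

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, which is separable because $k$ is continuous. Let $\iota:\mathcal H\to L^2(\mu)$ be the natural map, so that the kernel operator is $\iota\iota^*$. For any orthonormal basis $(\psi_m)$ of $\mathcal H$, Parseval's identity gives $k(x,x')=\sum_m\psi_m(x)\psi_m(x')$ for all $x,x'$. Hence $\sum_m\|\iota\psi_m\|^2\le v$, and $\iota$ is compact.

Choose the basis to diagonalize $\iota^*\iota$, which has the same nonzero eigenvalues as $\iota\iota^*$. Basis functions with eigenvalue zero vanish almost surely at every $x_i$ and can be discarded. The others, in order, satisfy $\mathbb E\,\psi_m(x_i)^2=\lambda_m$, which gives (2).

## Appendix B. Proof of Theorem 5

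We first bound the trace by determinants, and then bound the operator norm by a spectral cutoff. This plan is that of Epperly (2026) and Fang et al. (2026); the use of a geometric mean of traces also appears in Divan and Gilles (2026). Lemma 2 replaces their eigenvalue estimates in the first stage.

Condition on $X$. Put $L=\lceil\log_2(2S)\rceil$, $r=2SL$ and $q=S+r$, so that $M=q+r$. Let $\Delta_j$ and $t_j$ be the residual and its trace after $j$ steps. By Lemma 1, it suffices to show that

$$\mathbb E\,t_M\le2T_S\qquad\text{and}\qquad\mathbb E\|\Delta_M\|_{\rm op}\le4T_S/S .$$

Each step lowers the rank of the residual by one. We may therefore assume $\operatorname{rank}K>M$, since otherwise $\Delta_M=0$. Then $e_S$ and $t_0,\dots,t_M$ are positive.

**The trace.** By (5), the possible sequences of the first $q$ indices are the orderings of the sets $Z$ of size $q$ with $\det K_Z>0$. Each has probability $\det K_Z/(t_0\cdots t_{q-1})$. Hence

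$$\mathbb E[t_0\cdots t_{q-1}]=q!\,e_q .$$

By (3), $K$ has the factor $[g_1,\dots,g_j,\Delta_j^{1/2}]$, whose tail after $j$ columns is $t_j$. Lemma 2 for this factor gives $e_{j+1}\le t_je_j$. Thus $t_0\cdots t_{S-1}\ge e_S$, and so $t_0\cdots t_{q-1}\ge e_S\,t_q^{\,r}$.

Lemma 2 for $\Psi$, used $r$ times, gives $e_q\le e_ST_S^r/r!$. Also $L\le S$, so $q\le4S^2\le4^L$. Combining these facts,

$$\mathbb E\,t_q^{\,r}\le\frac{q!}{r!}\,T_S^r\le q^S\,T_S^r\le(2T_S)^r .$$

By Jensen's inequality, $\mathbb E\,t_M\le\mathbb E\,t_q\le2T_S$.

**The operator norm.** Condition also on the first $q$ steps, and put $\omega=t_q/S$. Let $H_j$ be the positive part of the symmetric matrix $\Delta_j-\omega I$, and let $F_j=\operatorname{tr}(\Delta_jH_j)$.

We have $H_j\succeq0$ and $H_j\succeq\Delta_j-\omega I\succeq\Delta_{j+1}-\omega I$. So a unit eigenvector $w$ of $\Delta_{j+1}$ with eigenvalue $a$ satisfies $w^\top H_jw\ge(a-\omega)_+$. Multiplying by $a$ and summing over an eigenbasis gives $F_{j+1}\le\operatorname{tr}(\Delta_{j+1}H_j)$.

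Write $\mathbb E_j$ for expectation given the first $j$ steps. By (3), $\mathbb E_j\Delta_{j+1}=\Delta_j-\Delta_j^2/t_j$. Therefore, for $q\le j<M$,

$$\mathbb E_jF_{j+1}\le F_j-\frac{\operatorname{tr}(\Delta_j^2H_j)}{t_j}\le\Big(1-\frac\omega{t_j}\Big)F_j\le\Big(1-\frac1S\Big)F_j .$$

Since $F_q\le t_q^2=S^2\omega^2$ and $(1-1/S)^r\le e^{-2L}\le S^{-2}$, we obtain $\mathbb E_qF_M\le\omega^2$. Finally $\|\Delta_M\|_{\rm op}\le\omega+\sqrt{F_M}$, so $\mathbb E_q\|\Delta_M\|_{\rm op}\le2\omega=2t_q/S$. Averaging over the first $q$ steps completes the proof. ∎
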